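# THE NUMBER OF LINEAR FACTORS OF A NON-LINEAR DISCRETE INPUT-OUTPUT SYSTEM. BOUNDS INDEPENDENT OF THE DELAYS.

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many linear systems a polynomial discrete system with one input and one output can contain. A linear factor of a $\delta\epsilon$-polynomial $F$ is a system $Ay=Bu$, with $A,B$ coprime complex polynomials in the delay, all of whose trajectories satisfy $F[y,u]=0$. We prove that the linear factors of a non-zero $F$ of degree $d$ depend on at most $d-1$ parameters and form at most $(4d)^d$ irreducible families, whatever the delays. Let $N(d)$ be the largest number of linear factors among the polynomials of degree $d$ that have finitely many. We show that $N(2)=2$, $N(3)=7$ and $N(d)=d^{(1+o(1))d}$. For the lower bound, we realize every affine algebraic set as the set of gains of the linear feedback laws that cancel the non-linear terms of a plant.

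**Keywords:** Nonlinear, Discrete, Linear Factors, Star-product, Feedback Linearization, Algebraic Geometry.

## 1 Introduction

Polynomial relations among delayed inputs and outputs are a standard description of non-linear discrete systems [6], [11]. Design problems for them, such as model matching, can be treated with non-linear compensators [3]. Another approach is to look for linear systems inside the given one and to apply linear theory to them. Kotsios [1], [2] developed this approach by means of $\delta\epsilon$-polynomials. Here $\delta_i$ stands for $y(t-i)$ and $\epsilon_i$ for $u(t-i)$, so that a system with one input and one output, cross-products included, takes the form

$$F[y(t),u(t)]=0,\qquad F\in\mathbb C[\delta_0,\dots,\delta_n,\epsilon_0,\dots,\epsilon_n].$$

These polynomials carry two products. The dot-product is ordinary multiplication, and the star-product is cascade connection. The algorithms of [1], [2] use both to expand $F$ in linear polynomials with undetermined coefficients. They return a set of solutions, from which the designer may choose.

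This raises a question about the algebra itself. An ordinary polynomial of degree $d$ has at most $d$ linear factors. *How many can a $\delta\epsilon$-polynomial have, when both products are allowed?*

To make this precise, let $A=\sum a_iz^i$ and $B=\sum b_iz^i$ be coprime, and put $\Lambda=\sum a_i\delta_i-\sum b_i\epsilon_i$. We call the system $\Lambda[y,u]=0$ a *linear factor* of $F$ if

$$F=\sum_{i\ge0}G_i\cdot(\delta_i*\Lambda)\tag{1}$$

for finitely many $\delta\epsilon$-polynomials $G_i$. Unlike the formal expansions of [1], this expression has no remainder. The linear factors of the non-linear part of a plant are exactly the coprime linear controllers that cancel that part.

A short example shows that the classical count fails. For $\Lambda=c\delta_0-\epsilon_0$ we have

$$\delta_0\epsilon_1-\delta_1\epsilon_0=\delta_1\cdot\Lambda-\delta_0\cdot(\delta_1*\Lambda).$$

Thus an irreducible quadratic polynomial has all the systems $u=cy$ as factors. We therefore count families of factors. We also denote by $N(d)$ the largest number of linear factors of a polynomial of degree $d$ that has only finitely many over $\mathbb C$. No bound is placed on the delays, so even the finiteness of $N(d)$ needs proof. Our results are the following.

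(a) The linear factors of a non-zero polynomial of degree $d$ depend on at most $d-1$ parameters and form at most $(4d)^d$ irreducible families (Theorem 3.1).

(b) Every algebraic set in $\mathbb C^r$ defined by equations of degree at most $h$, where $h\ge2$, occurs as the set of linear factors of one polynomial of degree $r+h-1$, if the system $y=0$ is disregarded (Theorem 4.1). Hence, for $d\ge3$,
$$\Big(\frac{d}{e\log d}\Big)^d\le N(d)\le(4d)^d .$$

(c) $N(1)=1$, $N(2)=2$ and $N(3)=7$ (Theorem 5.1). In particular, a cubic system that contains eight coprime linear systems contains infinitely many.

We know of no earlier treatment of this question. The closest results count rational or polynomial solutions of functional equations. Ingram [4] bounds the number of rational solutions of $f(z+1)=R(z,f(z))$, where $\deg_fR\ge2$, in terms of both degrees of $R$. His use of Bézout's theorem in the space of coefficients would give the bound $d^{2n+1}$ here, which is exponential in the largest delay. Gasull, Torregrosa and Zhang [5] obtain a sharp bound for the polynomial solutions of Riccati equations, and it grows with the degree of the coefficients. The point of (a) is that the corresponding parameter $n$ disappears.

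Several of our tools are borrowed. The symbol in Section 2 is the symmetric transfer function of Volterra theory [6]. The quadratic case imitates the classical cross-ratio argument for the Riccati equation, as used in [5]. The spans of products of linear forms in Section 4 are familiar from zonotopal algebra [8]. The four trilinear equations in Section 5, and the product equations in Example 5.1, have the form used by McKelvey and McLennan [9] to count Nash equilibria.

Sections 2–5 contain the algebraic results, and Section 6 applies them to feedback. Coefficients are complex unless otherwise stated.

## 2 The $\delta\epsilon$-polynomials and their Symbols

In this section we turn (1) into a functional equation.

The *order* of a $\delta\epsilon$-polynomial is the largest index appearing in it. The polynomial $\delta_i*P$ is obtained by raising every index in $P$ by $i$. The polynomial $F*[P,Q]$ is obtained from $F$ by replacing $\delta_i$ with $\delta_i*P$ and $\epsilon_i$ with $\delta_i*Q$. For $A=\sum a_iz^i$ we write $A_\delta=\sum a_i\delta_i$, $A_\epsilon=\sum a_i\epsilon_i$ and $Ay(t)=\sum a_iy(t-i)$.

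A *linear system* will mean an equation $Ay=Bu$ with $A,B$ coprime, up to a constant multiple. We identify it with the point $v=(B:A)$ of $\mathbb P^1(\mathbb C(z))$. Every non-zero pair of rational functions thus *represents* a linear system, and a linear system has a value $v(z)\in\mathbb P^1$ at every $z\in\mathbb C$. We denote the set of linear factors of $F$ by $\mathcal L(F)$.

**Proposition 2.1** *For a linear system $v=(B:A)$, the following are equivalent.*

1. *$v\in\mathcal L(F)$.*
2. *All two-sided sequences $y,u$ with $Ay=Bu$ satisfy $F[y,u]=0$.*
3. *$F*[B_\delta,A_\delta]=0$.*

*If they hold and $F\neq0$ has order $n$, then $\deg A,\deg B\le n$.*

**Proof:** Clearly 1 implies 2. Taking $y=Bw$ and $u=Aw$, with $w$ arbitrary, shows that 2 implies 3.

Identify $P_\delta+Q_\epsilon$ with $(P,Q)$. The substitution in 3 is the homomorphism of polynomial rings induced by the linear map $(P,Q)\mapsto PB+QA$. Its kernel is generated by the kernel of that linear map. By coprimeness, the latter consists of the polynomial multiples of $(A,-B)$. Thus 3 implies 1.

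If $A$ or $B$ has degree greater than $n$, the linear map is injective on pairs of degree at most $n$. The substitution is then injective on polynomials of order at most $n$. $\Box$

By 3, the factors of $F$ are the common factors of its homogeneous parts. A non-zero homogeneous polynomial of degree one has exactly one factor.

Let $F$ be homogeneous of degree $d$ and of order at most $n$. Let $\widetilde F$ be the associated symmetric $d$-linear form on $\mathbb C^{2n+2}$. For $z\in\mathbb C$ and $p=(b,a)\in\mathbb C^2$, let $\eta(z,p)$ be the point with coordinates $\delta_i=bz^i$, $\epsilon_i=az^i$. The *symbol* of $F$ is

$$T(z_1,\dots,z_d;p_1,\dots,p_d)=\widetilde F\big(\eta(z_1,p_1),\dots,\eta(z_d,p_d)\big).$$

It is linear in each $p_i$, has degree at most $n$ in each $z_i$, and is invariant under permutations of the pairs $(z_i,p_i)$. Its coefficients are those of $\widetilde F$. Hence every polynomial with these three properties is the symbol of exactly one $F$.

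We define the *associated vector* $V$, which has two components, by

$$T=\det\big(V(z_1,\dots,z_d;p_1,\dots,p_{d-1}),\,p_d\big).$$

**Proposition 2.2** *Let $v(z)$ represent a linear system. This system is a factor of $F$ if and only if*
$$T\big(z_1,\dots,z_d;v(z_1),\dots,v(z_d)\big)\equiv0.\tag{2}$$
*It is a factor of all the first partial derivatives of $F$ if and only if*
$$V\big(z_1,\dots,z_d;v(z_1),\dots,v(z_{d-1})\big)\equiv0 .$$

**Proof:** Neither identity depends on the representative, so take a coprime pair $v=(B,A)$. Condition 3 says that $F$ vanishes on the subspace $L\subset\mathbb C^{2n+2}$ of windows of length $n+1$ of the signals $(Bw,Aw)$. Any finite segment of $w$ is a combination of exponentials, so the vectors $\eta(z,v(z))$ span $L$. This proves the first assertion.

The first derivatives vanish on $L$ exactly when $\widetilde F(L,\dots,L,\cdot)=0$. Since the vectors $\eta(z,p)$ span $\mathbb C^{2n+2}$, the second assertion follows. $\Box$

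The next proposition allows us to replace several equations by one, without raising the degree.

**Proposition 2.3** *Let $d\ge2$. The common factors of finitely many polynomials of degree at most $d$, not all zero, are exactly the factors of some non-zero homogeneous polynomial of degree $d$. It can be chosen with rational coefficients if the given polynomials have rational coefficients.*

**Proof:** Pass to homogeneous parts. Replace each part $G$ of degree $k<d$ by $\delta_0^{d-k}G$ and $\epsilon_0^{d-k}G$. By condition 3, the common factors do not change. We obtain symbols $T_1,\dots,T_s$ of polynomials of degree $d$ and of order at most $n$, say.

Let $\mathcal G$ be the space of symmetric polynomials in $z_1,\dots,z_d$ of degree at most $m$ in each variable. It has dimension $\binom{m+d}{d}$. For $g\in\mathcal G^s$, consider the symbol $T_g=\sum g_iT_i$.

Call a non-zero polynomial pair $v$ of degree at most $n+m$ *bad* if it does not represent a common factor. For a bad $v$, some $T_i$ fails (2). The $g$ for which $T_g$ satisfies (2) therefore form a subspace of codimension at least $\binom{m+d}d$. The bad pairs lie in a space of dimension $2(n+m+1)$, which is smaller than this codimension for large $m$, because $d\ge2$.

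Hence, for $g$ in a dense Zariski open set, no bad pair satisfies (2) for $T_g$. Bad pairs exist, so $T_g\neq0$. By Proposition 2.1, all factors of the corresponding polynomial have degree at most $n+m$. They are therefore exactly the common factors. Finally, the open set contains rational points. $\Box$

We shall often fix a finitely generated field $K$ containing the coefficients of our data, and complex numbers $z_1,z_2,\dots$ algebraically independent over $K$. We call these numbers *generic*. A rational identity over $K$ that holds at generic numbers holds identically. Any permutation of finitely many of them extends to an automorphism of $\mathbb C$ over $K$, and this justifies our arguments "by symmetry". The point $(v(z_i))_{i\in I}$ of $(\mathbb P^1)^I$ is called a *sample* of $v$.

## 3 The Families of Linear Factors

Let $\mathcal P_m$ be the projective space of non-zero pairs of polynomials of degree at most $m$. A *family* is the set of linear systems represented by the points of an irreducible closed subset of some $\mathcal P_m$.

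Two pairs represent the same system when their determinant vanishes. This is a closed condition, and projections of closed projective sets are closed. So the points of any $\mathcal P_{m'}$ that represent members of a given family form a closed set. Consequently, a family contained in a finite union of families lies in one of them.

For $F\ne0$ of order $n$, Propositions 2.1 and 2.2 show that $\mathcal L(F)$ is represented by a closed subset of $\mathcal P_n$. It is therefore the union of finitely many *maximal families*, and each of these has a member belonging to no other. If $\mathcal L(F)$ is finite, its maximal families are single systems. We define $\dim\mathcal L(F)$ as the dimension of the constructible set of coprime pairs in this closed subset.

**Theorem 3.1** *Let $F$ be a $\delta\epsilon$-polynomial of degree $d\ge1$ and of any order. Then $\dim\mathcal L(F)\le d-1$, and $\mathcal L(F)$ has at most $(4d)^d$ maximal families.*

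**Proof:** The case $d=1$ is clear. By Proposition 2.3 we may assume that $F$ is homogeneous of degree $d\ge2$.

Let $\mathcal L_k$ be the set of common factors of the partial derivatives of $F$ of order $d-k$. These derivatives are homogeneous of degree $k$. Euler's identity gives
$$\mathcal L_1\subset\mathcal L_2\subset\dots\subset\mathcal L_d=\mathcal L(F),$$
and $\mathcal L_1$ has at most one element. Let $\mathcal T_k$ be the linear span of the symbols of the derivatives of order $d-k$. By Proposition 2.2, for each $v\in\mathcal L_k\setminus\mathcal L_{k-1}$, the associated vector $V$ of a general element of $\mathcal T_k$ does not vanish identically along $v$.

For any $v\in\mathcal L_k$ and any $k-1$ numbers $z_J=(z_j)_{j\in J}$, equation (2) gives
$$\det\big(V(z_J,z;v(z_J)),\,v(z)\big)\equiv0 .\tag{3}$$
Thus $v$ is recovered from $k-1$ of its values, provided that the first vector in (3) is not identically zero in $z$.

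**Step 1: the dimension.** Take an irreducible locally closed set $Y$ of coprime pairs representing factors, and the least $k$ with $Y\subset\mathcal L_k$. If $k=1$, then $Y$ is a point. Otherwise we can choose $V$ and $z_J$ so that the first vector in (3) is non-zero on a dense open subset of $Y$. Evaluation at $z_J$ maps this subset injectively to $(\mathbb P^1)^{k-1}$. Hence $\dim Y\le d-1$.

**Step 2: the sampled equations.** In each maximal family choose a member belonging to no other. Fix $k\ge2$, and let $X$ be the set of chosen members in $\mathcal L_k\setminus\mathcal L_{k-1}$. It suffices to prove
$$|X|\le(4k)^{k-1},\tag{4}$$
since $1+\sum_{k=2}^d(4k)^{k-1}\le(4d)^d$.

Choose one element of $\mathcal T_k$ whose associated vector $V$ vanishes identically along no member of $X$. Let $K$ contain the coefficients of $F$, of $V$ and of the members of $X$. Take generic $z_1,z_2,\dots$. For $m\ge k-1$, define $Z_m\subset(\mathbb P^1)^m$ by the following conditions, with all indices in $\{1,\dots,m\}$:
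$$T(z_I;p_I)=0\quad(T\in\mathcal T_k,\ |I|=k),$$
$$V(z_J,z_i;p_J)\ne0\quad(|J|=k-1,\ i\notin J).$$
This set is locally closed and contains the samples of the members of $X$. We have $Z_{k-1}=(\mathbb P^1)^{k-1}$, and on $Z_m$
$$p_i=V(z_J,z_i;p_J)\ \text{ in }\mathbb P^1\qquad(i\notin J).\tag{5}$$
In particular, $\dim Z_m\le k-1$.

**Step 3: every point of $Z_{2k}$ is a sample of an element of $\mathcal L_k$.** Let $p\in Z_{2k}$. Denote by $K_I$ the field generated over $K$ by the $z_i$ and the affine coordinates of the $p_i$, for $i\in I$. A point $p_i=\infty$ contributes no generator. By (5),
$$K_I=K_{I\setminus\{i\}}(z_i)\qquad\text{for } i\in I,\ |I|\ge k .$$

Start with $I=\{1,\dots,2k\}$. As long as $|I|>k$ and some $z_i$, $i\in I$, is algebraic over $K_{I\setminus\{i\}}$, delete that index. The transcendence degree of $K_I$ over $K$ does not change, so it remains at least $2k$. But if $|I|=k$, then $K_I$ has at most $2k-1$ generators. The process therefore stops at a set $I$ with $|I|>k$, for which
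$$z_i\text{ is transcendental over }K_{I\setminus\{i\}}\text{ for every }i\in I.\tag{6}$$

For $J\subset I$ with $|J|=k-1$, let $v_J$ be the system represented by $V(z_J,z;p_J)$. It is defined over $K_J$. Suppose that $J'$ is obtained from $J$ by exchanging one element, and choose $i\in I\setminus(J\cup J')$. Then $v_J(z_i)=p_i=v_{J'}(z_i)$ by (5), so $v_J=v_{J'}$ by (6). Thus all the $v_J$ equal one system $v$. By (5), $v(z_i)=p_i$ for all $i\le2k$.

Write $v$ as a coprime pair whose first non-zero component is monic. Let $K'$ be generated over $K$ by its coefficients. Then $K'\subset K_{I\setminus\{i\}}$ for each $i\in I$. By (6), the numbers $z_i$, $i\in I$, are algebraically independent over $K'$. The equations defining $Z_{2k}$ now show that $v$ satisfies (2) identically for all $T\in\mathcal T_k$. Hence $v\in\mathcal L_k$.

Put $J_0=\{1,\dots,k-1\}$. By (3), the pair $V(z_{J_0},z;p_{J_0})$ represents $v$. This formula defines a morphism from $Z_{2k}$ to the closed subset of $\mathcal P_n$ representing $\mathcal L(F)$. It takes the sample of each member of $X$ to a representative of that member. Two members of $X$ with samples on the same irreducible component of $Z_{2k}$ would therefore lie in a common family of factors, contrary to their choice. So $|X|$ is at most the number of components of $Z_{2k}$.

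**Step 4: the number of components.** Embed $(\mathbb P^1)^m$ by the forms of multidegree $(2,\dots,2)$. The degree of a locally closed subset will mean the sum of the degrees of the closures of all its irreducible components. This degree does not increase on passing to an open subset or intersecting with a linear subspace. The latter fact is Bézout's inequality [7].

By (5), the projection $\pi:Z_{m+1}\to Z_m$ is an isomorphism onto its image. The image is open in the subset of $Z_m$ defined by
$$T\big(z_J,z_{m+1};\,p_J,\,V(z_{J_0},z_{m+1};p_{J_0})\big)=0\qquad(T\in\mathcal T_k,\ |J|=k-1).$$
These forms have degree at most two in each $p_i$. After multiplication by all monomials of the complementary multidegree, they define a linear section. Therefore
$$\deg\pi(Z_{m+1})\le\deg Z_m.\tag{7}$$

We now use symmetry to restore the last coordinate. For a component $Y$ of $Z_{m+1}$ of dimension $j$,
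$$\deg Y=2^jj!\sum_{|I|=j}\deg_IY,$$
where $\deg_IY$ is the degree of the projection to $(\mathbb P^1)^I$, or zero if the projection is not dominant. An automorphism of $\mathbb C$ over $K$ that permutes $z_1,\dots,z_{m+1}$, combined with the corresponding permutation of coordinates, preserves $Z_{m+1}$. So the sum $a_j$ of $\deg_IY$ over all $j$-dimensional components does not depend on $I$.

These components contribute $2^jj!\binom{m+1}ja_j$ to $\deg Z_{m+1}$. Their images contribute $2^jj!\binom mja_j$ to $\deg\pi(Z_{m+1})$. Since $j\le k-1$, inequality (7) gives
$$\deg Z_{m+1}\le\frac{m+1}{m+2-k}\deg Z_m .$$
Starting from $\deg Z_{k-1}=2^{k-1}(k-1)!$, we obtain
$$\deg Z_{2k}\le2^{k-1}\frac{(2k)!}{(k+1)!}\le(4k)^{k-1}.$$
This proves (4) and the theorem. $\Box$

## 4 Polynomials with Prescribed Linear Factors

In this section we construct polynomials with many factors. For $c\in\mathbb C^r$, put $S_c(z)=c_1z+\dots+c_rz^r$.

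**Theorem 4.1** *Let $r\ge1$, $h\ge2$ and $d=r+h-1$. Let $X\subset\mathbb C^r$ be the zero set of finitely many polynomials of degree at most $h$. There is a non-zero homogeneous $\delta\epsilon$-polynomial of degree $d$ whose linear factors, apart possibly from $y=0$, are exactly the systems*
$$u(t)=c_1y(t-1)+\dots+c_ry(t-r),\qquad c\in X.$$
*It can be chosen with rational coefficients if the equations of $X$ have rational coefficients.*

**Proof:** Every system other than $y=0$ is represented by a unique pair $(1,S)$ with $S\in\mathbb C(z)$. Putting $p_i=(1,s_i)$, we regard a symbol as a polynomial of degree at most one in each $s_i$. We may allow coefficients that are rational in the $z_i$, since a symmetric common denominator can be cleared without affecting (2).

First consider the symbol
$$\sum_{i=1}^{r+1}\frac{s_i}{z_i\prod_{j\ne i}(z_i-z_j)},$$
which belongs to a polynomial of degree $r+1\le d$. For $s_i=S(z_i)$ it is the $r$-th divided difference of $S(z)/z$. It vanishes identically exactly when $S(z)/z$ is a polynomial of degree less than $r$, that is, when $S=S_c$ for some $c$.

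Next consider the linear forms $\ell_i(c)=S_c(z_i)$, $i=1,\dots,d$, over $\mathbb Q(z_1,\dots,z_d)$. By Vandermonde's formula, any $r$ of them form a basis of the linear forms in $c$. We claim that every monomial in $c$ of degree $j\le h$ is a linear combination of products of $j$ *distinct* $\ell_i$.

This is clear for $j=0$. A product of $j\le h-1$ distinct forms leaves at least $d-h+1=r$ forms unused. Any coordinate of $c$ is a combination of those unused forms, so the claim follows by induction.

Thus, for each equation $g$ of $X$, there is a $T_g(z;s)$, of degree at most one in each $s_i$, such that
$$T_g\big(z_1,\dots,z_d;S_c(z_1),\dots,S_c(z_d)\big)=g(c).$$
Averaging over the permutations of the pairs $(z_i,s_i)$ preserves this identity and makes $T_g$ a symbol. Together with the divided difference, these symbols have the required common factors. Proposition 2.3 completes the proof. $\Box$

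**Corollary 4.1** *For every $d\ge2$, the dimension bound in Theorem 3.1 is attained, and $N(d)\ge h^{d-h+1}$ for $2\le h\le d$. For $d\ge3$,*
$$\Big(\frac d{e\log d}\Big)^d\le N(d)\le(4d)^d .$$
*In particular, $N(d)=d^{(1+o(1))d}$.*

**Proof:** For the dimension, take $h=2$ and $X=\mathbb C^{d-1}$. For the count, take $X=\{1,\dots,h\}^r$. With $h=\lceil d/\log d\rceil$ and $d\ge3$, this gives
$$\log N(d)\ge\Big(d-\frac d{\log d}\Big)(\log d-\log\log d)\ge d\log d-d\log\log d-d .$$
The upper bound follows from Theorem 3.1. $\Box$

## 5 The Quadratic and the Cubic Polynomials

We now determine the first values of $N(d)$. Call a set of linear systems *collinear* if there is a $2\times2$ polynomial matrix $M(z)$ such that each system is represented by $M(z)\xi$ for a constant vector $\xi$. Call it *planar* if the same holds with a $2\times3$ matrix.

**Lemma 5.1** *Any three distinct linear systems are collinear, and so are any four whose cross-ratio is constant in $z$. A homogeneous polynomial of degree $d$ with $d+1$ collinear factors has infinitely many factors.*

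**Proof:** Choose polynomial representatives of three systems with $v_3=v_1+v_2$, and put $M=(v_1,v_2)$. A fourth system having constant cross-ratio with them is represented by $v_1+cv_2$, with $c$ constant.

For the last assertion, substitute $v=M\xi$ into (2). This gives a binary form of degree $d$ in $\xi$ with $d+1$ zeros in $\mathbb P^1$, so it vanishes identically. Since $\det M\not\equiv0$, different points of $\mathbb P^1$ give different factors. $\Box$

**Lemma 5.2** *A homogeneous cubic polynomial with seven planar factors has infinitely many factors.*

**Proof:** Suppose that it has finitely many. Represent the seven factors by $M(z)\xi_j$, with $\xi_j\in\mathbb P^2$. By Lemma 5.1, no four of the $\xi_j$ lie on a line.

The matrix $M$ has rank two over $\mathbb C(z)$. Its kernel $\kappa(z)\in\mathbb P^2$ is not constant, since otherwise all seven factors would be collinear. Let $\Gamma$ be the irreducible curve traced by $\kappa(z)$. Every $\xi\in\mathbb P^2$ gives a system $M\xi$. Two distinct points give the same system exactly when the line joining them is $\Gamma$.

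The seven points impose independent conditions on cubic forms. Indeed, given one point, the other six can be paired so that none of the three joining lines passes through it. The cubic forms through the $\xi_j$ therefore form a vector space of dimension three. Any member that vanishes at three general points of $\Gamma$ must vanish on all of $\Gamma$.

The cubic form
$$C_z(\xi)=T\big(z_1,z_2,z_3;M(z_1)\xi,M(z_2)\xi,M(z_3)\xi\big)$$
vanishes at the $\xi_j$ and at $\kappa(z_1),\kappa(z_2),\kappa(z_3)$. So it vanishes on $\Gamma$ for general $z_1,z_2,z_3$, and hence for all. Every point of $\Gamma$ thus gives a factor. Finiteness forces $\Gamma$ to be a line, and it then contains at most one $\xi_j$.

At least six of the points lie off $\Gamma$. They lie on at most one conic, since no four are on a line. Hence all the $C_z$ are scalar multiples of one cubic form, possibly zero. Its zero set contains a curve other than $\Gamma$, and that curve gives infinitely many factors. This is a contradiction. $\Box$

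Now let $F$ be a homogeneous cubic with $\mathcal L(F)$ finite. Let $K$ contain the coefficients of $F$ and of all its factors, and let $z_1,z_2,\dots$ be generic. We record two observations.

**(A)** *A non-zero linear form in $p_i$ vanishes at the sample of at most one factor. A non-zero bilinear form in $(p_i,p_j)$, $i\ne j$, vanishes at the samples of at most three.*

Distinct factors have distinct values at $z_i$. This proves the first assertion, and also the second for reducible forms. An irreducible bilinear form defines a Möbius transformation. If it vanished at four samples, the cross-ratio of the four factors would agree at $z_i$ and $z_j$. It would then be constant, contrary to Lemma 5.1.

For $X\subset\mathcal L(F)$ with $|X|\ge2$, choose representatives $v_x$, $x\in X$, over $K$. Let $U_z\subset\mathbb C^X$ consist of the vectors $(f(v_x(z)))_{x\in X}$, where $f$ is a linear form on $\mathbb C^2$. Write $U_i=U_{z_i}$, a space of dimension two. We multiply vectors coordinatewise, and a product of subspaces is the span of the products of their elements. Orthogonality refers to the form $\sum_xa_xb_x$.

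**(B)** *Let $\lambda(z)$ be a vector of non-zero rational functions. Suppose that, for all but finitely many $z$, the space $\lambda(z)U_z$ lies in a fixed space $W$. Then $X$ is collinear if $\dim W\le2$, and planar if $\dim W\le3$.*

To see this, expand the two coordinate rows of $(\lambda_xv_x)_{x\in X}$ in a basis of $W$. The coefficients form the matrix $M(z)$, after clearing denominators.

**Lemma 5.3** *If $F$ is a homogeneous cubic with finitely many factors, the generic samples of any seven factors impose independent conditions on the trilinear forms in $(p_1,p_2,p_3)$.*

**Proof:** Otherwise take a minimal dependent subset $X$ of the seven. The space $(U_1U_2U_3)^\perp$ is spanned by a vector $\lambda$ with non-zero entries in $K(z_1,z_2,z_3)$. Replacing $z_3$ by a variable gives
$$\lambda(z)U_z\subset W=(U_1U_2)^\perp .$$
By (A), $\dim W=\max(|X|-4,0)$. Since $\dim W\ge2$, observation (B) gives either six collinear factors or seven planar factors. Both are impossible. $\Box$

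**Theorem 5.1** *$N(1)=1$, $N(2)=2$ and $N(3)=7$.*

**Proof:** The linear case was noted in Section 2. In the other cases we may assume that $F$ is homogeneous, by Proposition 2.3. Lemma 5.1 gives $N(2)\le2$, and $\delta_0\epsilon_0$ has exactly two factors.

Suppose that $F$ is cubic, $\mathcal L(F)$ is finite, and $X\subset\mathcal L(F)$ has eight elements. We shall reach a contradiction. Example 5.1 below then shows that seven is attained. Let $T$ be the symbol of $F$ and $V$ its associated vector.

**Step 1: $V$ vanishes identically along no factor.** Suppose that it vanishes along $v$. Choose $w$ with $\det(w,v)\not\equiv0$. Every other system is represented by $w+sv$ for a unique $s\in\mathbb C(z)$. On substituting this into (2), all terms containing $v$ at least twice vanish. The resulting equation is affine-linear in $s$. It has at least seven solutions, hence infinitely many, a contradiction.

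**Step 2: two disjoint base schemes.** On $Q=\mathbb P^1\times\mathbb P^1$, with coordinates $(p_1,p_2)$, put
$$V_j=V(z_1,z_2,z_j;p_1,p_2),\qquad j=3,4 .$$
The two components of $V_j$ are coprime. Otherwise $T(z_1,z_2,z_j;\cdot)$ would be the product of a linear and a bilinear form, and by (A) it would vanish at no more than four samples. Thus $V_j=0$ defines a scheme $\beta_j\subset Q$ of length two. By Step 1, it contains no sample.

Suppose that $\beta_3$ and $\beta_4$ share a point $b$. This point is algebraic over $K(z_1,z_2,z_3)$, whereas $z_4$ is transcendental over that field. So $V(z_1,z_2,z;b)\equiv0$. The components of $V(z_1,z_2,z;\cdot)$ then lie in the three-dimensional space of bilinear forms vanishing at $b$. By (3), $X$ is planar, contrary to Lemma 5.2. Hence $\beta_3$ and $\beta_4$ are disjoint.

**Step 3: two curves through the samples.** Put
$$G_i=T(z_i,z_3,z_4;p_i,V_3,V_4),\qquad i=1,2 .$$
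These forms have bidegrees $(3,2)$ and $(2,3)$. They vanish at the eight samples and on both schemes $\beta_j$.

They are not identically zero. Indeed, $G_1=\det(V',V_4)$, where $V'=V(z_1,z_3,z_4;p_1,V_3)$ is non-zero by Step 1. If $G_1=0$, then $V'=\ell(p_1)V_4$ for a non-zero linear form $\ell$. Now $V'$ vanishes on $\beta_3$, which is disjoint from $\beta_4$, so $\ell$ vanishes on the scheme $\beta_3$. On the line $\ell=0$, the components of $V_3$ are linear forms vanishing on a scheme of length two. Both are therefore divisible by $\ell$, contrary to Step 2. The same argument applies to $G_2$.

Write $G_i=CR_i$, where $C$ is their greatest common divisor. By the symmetry between $z_1$ and $z_2$, $C$ has bidegree $(a,a)$, with $a\le2$. If $C$ does not vanish on the scheme $\beta_j$, then $R_1$ and $R_2$ have a common zero on $\beta_j$. This is because, in a local ring of $\beta_j$ where $C\neq0$, the equations $CR_i=0$ prevent either $R_i$ from being a unit. There are three cases.

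**Case I: $a=1$.** The coprime forms $R_1,R_2$ have bidegrees $(2,1)$ and $(1,2)$, so they have at most five common zeros.

If $C$ does not vanish on $\beta_3$, at most four of these zeros are samples. By (A), at most three samples lie on $C$. If $C$ does vanish on $\beta_3$, it is a linear combination of the components of $V_3$, and so contains at most one sample by (A). In either case there are fewer than eight samples.

**Case II: $a=2$.** Now $R_1,R_2$ have exactly one common zero, so $C$ contains at least seven samples. Since $\beta_3$ and $\beta_4$ are disjoint, $C$ vanishes on one of them, say $\beta_3$.

The forms of bidegree $(2,2)$ vanishing on $\beta_3$ form a space of dimension seven. Substitution of $p_3=V_3$ maps the eight-dimensional space of trilinear forms into this space. Its kernel is spanned by $T(z_1,z_2,z_3;\cdot)$, because the components of $V_3$ are coprime. The map is therefore onto. A preimage of $C$ is a second, independent trilinear form vanishing at seven samples. This contradicts Lemma 5.3.

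**Case III: $a=0$.** Let $Z\subset(\mathbb P^1)^4$ be the scheme defined by the four equations
$$T(z_I;p_I)=0,\qquad I\subset\{1,2,3,4\},\ |I|=3.\tag{8}$$
Its projection to the first two coordinates lies in the finite set $G_1=G_2=0$. By symmetry, its projection to the last two is finite too. Hence $Z$ is finite. Its length is the coefficient of $H_1H_2H_3H_4$ in $\prod_i\sum_{j\ne i}H_j$, which is nine.

The ideal of the eight samples in $\mathcal O_Z$ is thus one-dimensional. It is annihilated by the maximal ideal of a unique point $(q_1,q_2,q_3,q_4)$, which may be one of the samples. Let $f_i$ be a non-zero linear form in $p_i$ vanishing at $q_i$. We also write $f_i$ for its vector of values in $U_i$.

We use the global residue theorem [10, Chapter 5]. The canonical bundle of $(\mathbb P^1)^4$, twisted by the four divisors (8), is $\mathcal O(1,1,1,1)$. The theorem says that the sum $\rho$ of the local residues, a linear functional on $H^0(\mathcal O_Z(1,1,1,1))$, vanishes on all global forms of this multidegree. At a reduced point of $Z$, the local residue is a non-zero multiple of evaluation.

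The functional $g\mapsto\rho(f_4g)$ depends only on the values of $g$ at the eight samples. It is non-zero, since at least seven samples are reduced points of $Z$ and $f_4$ vanishes at no more than one. It also annihilates all trilinear forms in $(p_1,p_2,p_3)$.

By Lemma 5.3, $(U_1U_2U_3)^\perp$ is spanned by one vector $\lambda(z_1,z_2,z_3)$, and this vector has no zero entry. It therefore gives the preceding functional, up to a scalar. Likewise, $g\mapsto\rho(f_3g)$ is given by $\lambda(z_1,z_2,z_4)$. Computing $g\mapsto\rho(f_3f_4g)$ in both ways yields a proportionality of non-zero vectors:
$$\lambda(z_1,z_2,z_3)f_3\ \propto\ \lambda(z_1,z_2,z_4)f_4.\tag{9}$$

Consider the projective lines $L(z)=\mathbb P(\lambda(z_1,z_2,z)U_z)$, defined for all but finitely many $z$. By (9) and genericity, any two of them meet. Lines that meet pairwise either lie in a plane or pass through one point. The first alternative makes $X$ planar by (B), which is impossible. So the lines have a common point $\mu$, and $L(z_3)\ne L(z_4)$.

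Both sides of (9) now represent $\mu$. Hence $f_3$ is determined up to a scalar by $z_1,z_2,z_3$, and so is $q_3$. By uniqueness, the point $(q_1,\dots,q_4)$ is defined over $K(z_1,\dots,z_4)$, and permuting the $z_i$ permutes its coordinates. We have shown that the rational function $q_3$ does not involve $z_4$. By symmetry it involves neither $z_1$ nor $z_2$. Thus $q_i=q(z_i)$ for a single linear system $q$ over $K$.

Take $f_i=\det(q(z_i),\cdot)$ and put $X'=X\setminus\{q\}$. Rescale the representatives so that $\det(q(z),v_x(z))=1$ for $x\in X'$. By (9), the restriction of $\lambda$ to $X'$ is independent of $z_3$, up to a scalar. By symmetry it is proportional to a constant vector $\lambda'$, with no zero entry.

Let $E\subset\mathbb C^{X'}$ be the sum of the spaces $U_z$ for $X'$, over those $z$ where the representatives are defined. It contains the constants and separates the elements of $X'$.

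If $q\in X$, apply $\lambda$ to the trilinear forms divisible by $f_3$. These vanish at the sample of $q$, so we obtain $\lambda'E\perp E$ in $\mathbb C^7$. Hence $\dim E\le3$.

If $q\notin X$, then $\lambda'E\perp E^2$ in $\mathbb C^8$, so $\dim E+\dim E^2\le8$. The inclusion $E\subset E^2$ is strict, since otherwise $E$ would be a unital algebra separating the eight elements, and so would equal $\mathbb C^8$. Again $\dim E\le3$.

In both cases $X'$ is planar by (B), contrary to Lemma 5.2. Therefore $N(3)\le7$. $\Box$

**Example 5.1** We construct a cubic with exactly seven factors. Consider the following permutations $x=x_1x_2x_3x_4$:
$$2341,\quad2413,\quad3142,\quad3421,\quad4123,\quad4312,\quad4321 .$$
Let $S_x$ be the polynomial of degree at most three with $S_x(j)=x_j$ for $j=1,\dots,4$, and put $v_x=(1,S_x)$. Define $T$ as the determinant of the $8\times8$ matrix whose first row is $p_1\otimes p_2\otimes p_3$ and whose other rows are
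$$v_x(z_1)\otimes v_x(z_2)\otimes v_x(z_3).$$
Interchanging two pairs $(z_i,p_i)$ interchanges two pairs of columns. Thus $T$ is symmetric. It is the symbol of a polynomial $F$ with rational coefficients, and the seven systems $u=S_xy$ are factors of $F$.

We check that the seven points $x\in\mathbb C^4$ impose independent conditions on trilinear forms in any three coordinates. In the first three coordinates, evaluate
$$(s_1-3)(s_2-3)(s_3-1),\quad(s_1-3)(s_2-3),\quad(s_2-3)(s_3-2),$$
$$s_2-3,\quad s_1-4,\quad s_3-2,\quad1$$
at $412,\,241,\,314,\,342,\,234,\,431,\,432$. The resulting matrix is triangular with non-zero diagonal. Our permutations are the six 4-cycles and $(14)(23)$, so their set is invariant under conjugation by the Klein four-group. Relabelling indices and constants by this group gives a triangular matrix for each of the other three triples of coordinates.

Each $x$ is a permutation without fixed points, so it satisfies
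$$\prod_{j\ne i}(s_j-i)=0,\qquad i=1,2,3,4.\tag{10}$$
By the independence just proved, equations (8) at $(z_1,\dots,z_4)=(1,2,3,4)$ are non-zero multiples of (10). In particular, $F\ne0$. The solutions of (10) in $(\mathbb P^1)^4$ are exactly the nine permutations without fixed points.

By semicontinuity of dimension, (8) has finitely many solutions for general $z$, and hence at most nine. Distinct factors have distinct general samples, so $\mathcal L(F)$ is finite. The bound $N(3)\le7$ now shows that $F$ has exactly seven factors.

## 6 The Linearization Problem

Write a plant as $F=F_l+F_{nl}$, where $F_l$ is linear and $F_{nl}\ne0$ has only terms of degree at least two. Call a coprime controller $Bu=Ay$ *linearizing* if $F_{nl}$ vanishes on all its trajectories. The closed loop is then described by the linear equations $F_l[y,u]=0$ and $Bu=Ay$. For a law $u=Sy$ with $S$ a polynomial, as in [1], the condition says exactly that the closed-loop polynomial $F*[\delta_0,S_\delta]$ is linear.

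**Theorem 6.1**

*(a) The complex linearizing controllers of a plant of degree $d$, with $F_{nl}\neq0$, depend on at most $d-1$ parameters and form at most $(4d)^d$ maximal families. If they are finitely many, there are at most two for $d=2$ and at most seven for $d=3$.*

*(b) For $r\ge1$ and $h\ge2$, there is a plant*
$$y(t)=u(t-1)+G[y(t-1),u(t-1)],$$
*with $G$ homogeneous of degree $r+h-1$ and with rational coefficients, that has exactly $h^r$ linearizing controllers other than $y=0$. All of them are strictly causal, have rational gains, and give asymptotically stable closed loops.*

**Proof:** By Proposition 2.1, the linearizing controllers are the elements of $\mathcal L(F_{nl})$. Part (a) follows from Theorems 3.1 and 5.1.

For (b), take $G$ from Theorem 4.1, with
$$X=\Big\{0,\frac1{rh},\dots,\frac{h-1}{rh}\Big\}^r .$$
Delaying $G$ does not change its factors. The controllers are therefore the laws $u=S_cy$, $c\in X$, and the closed loops are
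$$y(t)=\sum_{i=1}^r c_i\,y(t-1-i).$$
These are asymptotically stable because $\sum|c_i|<1$. $\Box$

**Example 6.1** Taking $r=7$ and $h=4$ gives a plant of degree ten with exactly $16384$ linearizing laws $u=Sy$. Each gives a different stable linear closed loop.

**Example 6.2** The finiteness hypothesis in (a) must refer to all linearizing controllers, including those with $B$ non-constant. The following construction is adapted from [5, Proposition 10]. Let $P$ be a polynomial with $m\ge1$ distinct roots. With $p_i=(b_i,a_i)$, consider the quadratic symbol
$$(z_1-z_2)\Big[\big(z_1a_1-P(z_1)b_1\big)a_2-\big(z_2a_2-P(z_2)b_2\big)a_1\Big].$$
Equation (2) says that $A=0$ or that $z-PB/A$ is constant. So the factors form one family, with transfer functions $A/B=0$ and $A/B=P(z)/(z-c)$. Exactly $m+1$ of these are polynomials. The number of polynomial laws alone can thus be finite and arbitrarily large, already in degree two.

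## 7 Concluding Remark

The degree of a non-zero $\delta\epsilon$-polynomial bounds both the dimension and the number of its maximal families of linear factors. The largest finite number of factors begins $1,2,7$ and grows as $d^{(1+o(1))d}$. Definition (1) is unchanged if $\delta_i,\epsilon_i$ are read as $i$-th derivatives, so Theorems 3.1, 4.1 and 5.1 also hold for continuous systems with constant coefficients.

We have not determined $N(d)$ exactly for $d\ge4$. Our general bounds differ by the factor $(4e\log d)^d$, and it remains open whether $N(d)^{1/d}/d$ tends to zero.
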